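\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\mathcal{G}}
\newcommand{\sn}[1]{[\![#1]\!]}
\allowdisplaybreaks

\begin{document}

\title{A Square-Root Limit on the Speedup of Local Stochastic Gradient Tracking under Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The local stochastic gradient tracking (LSGT) algorithm of Ge and Chang takes $E$ local SGD steps per communication round. When the gradient noise has uniformly bounded variance, it attains a speedup linear in $E$. We determine how much of this speedup survives, with a constant stepsize, when the noise grows with the gradient, as it does in least squares. For IID Gaussian least squares and $E\ge2$, we give an explicit condition under which LSGT diverges in mean square on every network of two or more agents. For isotropic data of dimension $d$ and mini-batch size $b\le d/272$, it limits the asymptotic decay exponent per round to $50\sqrt{b/d}$, however many agents and local steps are used. Local SGD without tracking has no such limit. For every fixed mixing matrix, we then compute the exact speedup curve as $d/b\to\infty$. It saturates when $E$ is of order $\sqrt{d/b}$. For fixed network connectivity, a matching upper bound extends the square-root law to smooth non-convex problems under strong growth. Finally, a two-agent example with bounded variance shows that the companion MUST algorithm, as published, does not have its claimed $\mathcal O(T^{-1/2})$ rate. With $E=2$, its worst-case error after $T$ rounds is $\Omega(T^{-1/3})$ for every constant stepsize.
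\end{abstract}

\section{Introduction}

When training data are spread over many devices, communication is often more expensive than computation. A common model has $N$ agents, linked by a graph, that jointly solve
\begin{equation}\label{prob}
\min_{y\in\mathbb R^d}\ F(y)\triangleq\frac1N\sum_{n=1}^N f_n(y),
\end{equation}
where agent $n$ can sample stochastic gradients of $f_n$ only. Gradient tracking (GT) corrects for the differences between the $f_n$, and local SGD steps reduce the number of rounds. The LSGT algorithm of Ge and Chang \cite{GC} combines the two. It reaches a stationarity gap $\mathcal O(1/\sqrt{NET})$ in $T$ rounds of $E$ local steps, for large $T$ and $E\le(T/N^5)^{1/3}$.

LSGT updates its correction from \emph{one} mini-batch per agent and round, and applies that correction in all $E$ local steps. If the noise variance is uniformly bounded, this choice affects only a higher-order term of the bound. In least squares, however, the noise grows with the distance to the solution. The noise of one mini-batch then moves an agent away from the solution, and this makes its next mini-batch noisier. This paper studies the limit that the resulting feedback places on the speedup.

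\subsection{Literature Review}

GT with one step per round has been analyzed in \cite{NEXT,PN,XKK,KLS}, among others. Alghunaim, Cai and Sayed \cite{ACS} recently computed how each eigenvalue of the mixing matrix amplifies noise of bounded variance, and gave matching lower bounds on a family of networks. Local steps with exact gradients were studied in \cite{LUGT}.

The closest work is that of Liu, Lin, Koloskova and Stich \cite{KGT}. They compare periodical GT, which like LSGT tracks a single stochastic gradient, with $K$-GT, which tracks the average over the round. They observe that the former is noisier, and propose a larger batch for its tracker. Their evidence consists of experiments and of upper bounds that have the same leading term (Table~\ref{tab}). The lower bounds for local SGD in \cite{GYM} and for SCAFFOLD in \cite{THS} also concern bounded variance.

Under interpolation and strong growth \cite{VBS}, mini-batch SGD speeds up linearly until a critical batch size, which is of order $d$ for isotropic least squares \cite{Jain,MBB}. Minimax rates for federated optimization under interpolation are studied in \cite{Nov}. Vogels, Hendrikx and Jaggi \cite{VHJ} used the isotropic Gaussian model to study decentralized SGD without tracking, and we borrow that model. We also use two known ideas. The stability of a system with multiplicative noise is governed by its squared impulse responses \cite{LS}, and the risk of SGD on least squares obeys a convolution equation \cite{Paq}.

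\begin{table}[t]
\centering
\caption{Rounds needed to reach a stationarity gap $\epsilon$}\label{tab}
\renewcommand\arraystretch{1.4}
\begin{tabular}{llll}
\hline
Algorithm & noise & rounds & type of bound\\
\hline
LSGT \cite{GC} & bounded & $\frac{1}{NE\epsilon^2}$, if $E\le(T/N^5)^{1/3}$ & upper\\
Periodical GT \cite{KGT} & bounded & $\frac{\sigma^2}{NE\epsilon^2}+\frac{\sigma}{\epsilon^{3/2}}+\frac1\epsilon$ & upper\\
$K$-GT \cite{KGT} & bounded & $\frac{\sigma^2}{NE\epsilon^2}+\frac{\sigma}{\sqrt E\epsilon^{3/2}}+\frac1\epsilon$ & upper\\
\hline
LSGT (Corollary~\ref{cor:tight}) & multiplicative & $\big(\sqrt\rho+\frac{\rho}{NE}\big)\frac1\epsilon$ & upper and lower\\
LSGT, tracker batch $\times E$ & multiplicative & $\big(\sqrt{1+\rho/E}+\frac{\rho}{NE}\big)\frac1\epsilon$ & upper\\
\hline
\end{tabular}

\smallskip
{\small The noise variance is at most $\sigma^2$ (bounded) or $\rho\|\nabla F\|^2$ (multiplicative). Smoothness, initial conditions and connectivity are fixed. The row with a lower bound assumes $E\ge2$ and $\rho\ge300$, and that bound covers the constant stepsizes that do not diverge on the class.}
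\end{table}

\subsection{Contribution}

All results concern constant stepsizes. The first three concern Gaussian least squares with the same data distribution at all agents.
\begin{itemize}
\item \textbf{Instability on every network.} For any covariance and any $E\ge2$, LSGT diverges in mean square once the local progress per round exceeds a threshold set by the mini-batch size $b$ (Theorem~\ref{thm:unst}). For isotropic data with $d\ge272b$, the decay exponent per round is therefore at most $50\sqrt{b/d}$. With exact averaging and $N\gg\sqrt{d/b}\gg1$, every $E\ge2$ is slower than $E=1$.
\item \textbf{Almost sure divergence.} For isotropic data and an explicit range of parameters, the divergence occurs with probability one (Theorem~\ref{thm:as}).
\item \textbf{The exact speedup curve.} For isotropic data and any fixed mixing matrix, symmetric or not, we find the best decay exponent as a function of $E$, with its constant, as $d/b\to\infty$ (Theorem~\ref{thm:curve}).
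\item \textbf{Non-convex problems.} Under strong growth with constant $\rho$, we prove matching upper and lower bounds in the sense of Table~\ref{tab} (Theorem~\ref{thm:ncvx} and Corollary~\ref{cor:tight}).
\item \textbf{Hybrid data.} We give a counterexample to \cite[Theorem 2]{GC}, and an $\Omega(T^{-1/3})$ lower bound for the published MUST algorithm with $N=E=2$ (Theorem~\ref{thm:must}).
\end{itemize}
Gaussian least squares does not have uniformly bounded variance. The LSGT results therefore do not contradict \cite[Theorem 1]{GC}; they show how far it can be extended. The MUST example does satisfy the assumptions of \cite{GC}.

{\bf Synopsis:} Section~\ref{sec:model} states the assumptions. Section~\ref{sec:main} presents the results for LSGT, and Section~\ref{sec:proof} proves those on least squares. Section~\ref{sec:must} treats hybrid data, Section~\ref{sec:ex} evaluates the speedup curve on specific networks, and Section~\ref{sec:con} concludes.

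{\bf Notation:} $\one$ is the all-one vector and $J=\one\one^\top/N$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. $P^{\circ2}$ is the entrywise square of $P$, and inequalities between vectors are entrywise. A matrix such as $Y\in\mathbb R^{N\times d}$ has the agents' vectors $y_n^\top$ as rows, and $\bar y$ is their average. A sum $\sum_w$ runs over the eigenvalues of the mixing matrix, with multiplicity.

\section{Network Model and Assumptions}\label{sec:model}

\subsection{Network Model}

The following assumption is in force throughout. As in \cite{GC}, symmetry is not required.

\begin{Assumption}\label{as:net}
$N\ge2$, the mixing matrix $W\in\mathbb R^{N\times N}$ is nonnegative and doubly stochastic, and $\lambda_w\triangleq\|W-J\|<1$.
\end{Assumption}

Thus $W$ is irreducible, and $N-1$ of its eigenvalues lie in the open unit disk.

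\subsection{Problem Assumptions}

Our main example is noiseless linear regression. We translate its solution to the origin, which does not affect the algorithm.

\begin{Assumption}[Gaussian least squares]\label{as:ls}
Every agent has $f_n(y)=\frac12y^\top Hy$, where $H\succ0$ has eigenvalues $\mu_1,\dots,\mu_d$. A stochastic gradient at $y$ is $\frac1b\sum_{j=1}^b a_ja_j^\top y$, with fresh independent samples $a_j\sim\mathcal N(0,H)$. The common initial point is $y^0\neq0$.
\end{Assumption}

By the Gaussian fourth-moment formula, the gradient error $\xi$ at $y$ has mean zero and
\begin{equation}\label{cov}
\Ex[\xi\xi^\top]=\tfrac1b\big[(y^\top Hy)H+Hyy^\top H\big]\succeq\tfrac1b(y^\top Hy)H .
\end{equation}
For $H=\mu I$, this gives $\Ex\|\xi\|^2=\rho\|\nabla F(y)\|^2$ with $\rho=(d+1)/b$. Isotropic least squares thus belongs to the following class, with $\sigma=0$. The bounded-variance setting of \cite{GC} is the case $\rho=0$.

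\begin{Assumption}[Non-convex problems]\label{as:gen}
Each $\nabla f_n$ is $L$-Lipschitz, and $F(y^0)-\inf F\le\Delta$. Given the past, the agents' gradient errors in a step are independent with mean zero, and the error at a point $y$ satisfies $\Ex\|\xi\|^2\le\sigma^2+\rho\|\nabla F(y)\|^2$.
\end{Assumption}

\section{Limits of the LSGT Algorithm}\label{sec:main}

\subsection{Review of the LSGT Algorithm}

LSGT \cite[Algorithm 1]{GC} starts from $Y^0=\one(y^0)^\top$ and $V^0=G^0$, where $G^0$ holds stochastic gradients at $Y^0$. Round $r$ sets $Y^{r,0}=WY^r$, $V^{r,0}=WV^r$ and $G^{r,0}=G^r$. For $q=1,\dots,E$, it then performs
\[
Y^{r,q}=Y^{r,q-1}-\gamma V^{r,q-1},\qquad V^{r,q}=V^{r,q-1}+G^{r,q}-G^{r,q-1},
\]
where $\gamma>0$ and $G^{r,q}$ holds fresh stochastic gradients at $Y^{r,q}$. The values at $q=E$ become $Y^{r+1}$, $V^{r+1}$ and $G^{r+1}$.

Define the correction $C^r=WV^r-G^r$, with $C^{-1}=0$. Then $V^{r,q}=C^r+G^{r,q}$, so
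\begin{equation}\label{corr}
C^r=WC^{r-1}-(I-W)G^r,\qquad Y^{r,q}=WY^r-\gamma qC^r-\gamma\sum_{k=0}^{q-1}G^{r,k},
\end{equation}
and $\one^\top C^r=0$. We call the mini-batches behind $G^r$ the \emph{tracker batches}. They enter \eqref{corr} with a weight of order $\eta\triangleq\gamma E$, whereas every other batch has weight $\gamma$.

We use the stationarity gap of \cite{GC} and its decay exponent per round:
\[
\Gap_r=\Ex\Big\|\frac1N\sum_{n=1}^N\nabla f_n(y_n^r)\Big\|^2,\qquad
R(\gamma,E)=-\limsup_{r\to\infty}\frac{\log\Gap_r}{r},\qquad R^*(E)=\sup_{\gamma>0}R(\gamma,E).
\]
We say that LSGT \emph{diverges} if $R(\gamma,E)<0$.

\subsection{Instability on Every Network}

\begin{Theorem}\label{thm:unst}
Suppose that Assumptions \ref{as:net} and \ref{as:ls} hold and $E\ge2$. Then LSGT diverges whenever
\begin{equation}\label{thr}
\sum_{i=1}^d\big(1-(1-\gamma\mu_i)^{E-1}\big)^2>68\,b .
\end{equation}
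\end{Theorem}

The $i$-th bracket is the fraction of the error in direction $i$ that $E-1$ exact gradient steps would remove. The condition involves neither $N$ nor $W$.

\begin{Corollary}\label{cor:ceil}
If in addition $H=I$ and $d\ge272b$, then $R^*(E)\le50\sqrt{b/d}$ for all $E\ge2$.
\end{Corollary}

\begin{proof}
Let $t=1-\gamma$. If $R\ge0$, Theorem~\ref{thm:unst} gives $t^{E-1}\ge1-\sqrt{68b/d}\ge\frac12$. Since $\Ex\bar y^r=t^{Er}y^0$, we have $R\le-2E\log|t|\le-4\log t^{E-1}\le8\log2\cdot\sqrt{68b/d}$.
\end{proof}

\begin{Remark}[Comparison with simpler methods]
Let $H=I$. Without the correction $C^r$, and with each gradient evaluated at the current iterate, a local step with $\gamma=1/(1+\rho)$ multiplies $\Ex\|Y\|_F^2$ by $\rho/(1+\rho)$. Mixing does not increase this quantity. Local SGD therefore has exponent at least $E/(1+\rho)$ on every network, which is unbounded in $E$.

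Also, LSGT with $E=1$ and $W=J$ is mini-batch SGD, for which $R^*(1)=\log(1+N/\rho)$. When $N\ge\rho$, every $E\ge2$ is thus slower than $E=1$ by a factor $\Omega(\sqrt{d/b})$.
\end{Remark}

\begin{Remark}[Impact of the data spectrum]
If $\gamma\|H\|\le1$, the $i$-th bracket in \eqref{thr} is at least $(1-e^{-1/2})\min\{1,\eta\mu_i\}$. If also $\|H\|_F^2>440b\|H\|^2$, stability therefore requires $\gamma E\le21\sqrt b/\|H\|_F$. The stepsize of gradient descent is limited by the spectral norm of $H$, and that of SGD by its trace. The total step of an LSGT round is limited by its Frobenius norm.
\end{Remark}

Mean-square divergence can be caused by rare events. The next theorem gives a range of parameters in which almost every run diverges.

\begin{Theorem}\label{thm:as}
Suppose that Assumptions \ref{as:net} and \ref{as:ls} hold, $H=I$ and $Eb\le d/2$. If an agent $n$ satisfies $\gamma\,|E(1-W_{nn})-1|\ge20\sqrt{b/d}$, then almost surely $\|y_n^r\|\ge1.2^r$ for all large $r$.
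\end{Theorem}

\subsection{Convergence Rate Analysis}

The network enters the exact rate through the nonnegative matrices
\[
K_u=\sum_{j\ge0}(j+u)^2\big(W^j(I-W)\big)^{\circ2}\quad(0\le u\le1),\qquad K=K_1,\qquad \bar K=\int_0^1K_u\,du .
\]
Let $\kappa$ be the spectral radius of $K$. For $0<x<\kappa^{-1/2}$ and $\tau\in(0,\infty]$, define
\begin{equation}\label{psi}
A(x)=1+\frac{x^2}{N}\one^\top\bar K(I-x^2K)^{-1}\one,\qquad
\Psi(\tau)=\sup_{0<x<\kappa^{-1/2}}\Big\{2x-\frac{x^2A(x)}{N\tau}\Big\}.
\end{equation}

\begin{Theorem}\label{thm:curve}
Fix $W$ satisfying Assumption~\ref{as:net}, and let Assumption~\ref{as:ls} hold with $H=I$. If $\rho=(d+1)/b\to\infty$ and $E/\sqrt\rho\to\tau\in(0,\infty]$, then
\[
\sqrt\rho\,R^*(E)\longrightarrow\Psi(\tau).
\]
\end{Theorem}

Here $x$ stands for $\gamma E\sqrt\rho$, and $A(x)$ is the factor by which disagreement inflates the gradient noise. Since $A\ge1$ and $A(0^+)=1$, we have $\Psi(\tau)\sim N\tau$ as $\tau\to0$. This is the linear speedup $R^*\approx NE/\rho$. At the other end, $\Psi$ increases to $\Psi(\infty)=2/\sqrt\kappa$. The two asymptotes cross at
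\begin{equation}\label{Ec}
E_c=\frac2N\sqrt{\frac\rho\kappa}.
\end{equation}

We next show that, up to network factors, no problem in the larger class forces a smaller stepsize. To locate the cause of the limit, we let the tracker batches be $B$ times larger than the others, which divides their variance bound by $B$. LSGT is the case $B=1$. The case $B=E$ is the modification proposed in \cite{KGT}, and it at most doubles the number of samples per round.

\begin{Theorem}\label{thm:ncvx}
Suppose that Assumptions \ref{as:net} and \ref{as:gen} hold and $1\le B\le E$. Let $\zeta^2=\frac1N\sum_n\|\nabla f_n(y^0)-\nabla F(y^0)\|^2$. If
\begin{equation}\label{step}
\gamma EL\sqrt{1+\rho/B}\le\frac{(1-\lambda_w)^2}{100}\qquad\text{and}\qquad\gamma L\rho\le\frac N{16},
\end{equation}
then, with a universal implied constant,
\[
\frac1T\sum_{r=0}^{T-1}\Gap_r=\mathcal O\bigg(\frac{\Delta}{\gamma ET}+\frac{\gamma L\sigma^2}{N}+\frac{(\gamma EL)^2}{(1-\lambda_w)^4}\Big(\frac{\sigma^2}{B}+\frac{\zeta^2}{T}\Big)\bigg).
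\]
\end{Theorem}

For $\rho=0$, this is a bound of the kind proved in \cite{GC,KGT}. What is new is the first condition in \eqref{step}, whose dependence on $\rho$ is sharp for LSGT.

\begin{Corollary}\label{cor:tight}
Consider the class of problems in Assumption~\ref{as:gen} with $\sigma=0$.
\begin{enumerate}
\item[(a)] With the largest $\gamma$ allowed by \eqref{step},
\[
\frac1T\sum_{r<T}\Gap_r=\mathcal O\bigg(\Big(\frac{\sqrt{1+\rho/B}}{(1-\lambda_w)^2}+\frac\rho{NE}\Big)\frac{L\Delta}T+\frac{\zeta^2}T\bigg).
\]
\item[(b)] Let $B=1$, $E\ge2$, $\rho\ge300$ and $\gamma>0$. Either LSGT diverges on a problem of the class, or for every $T$ there is a problem of the class with
\[
\min_{r\le T}\Gap_r=\Omega\bigg(L\Delta\min\Big\{1,\frac1T\Big(\sqrt\rho+\frac\rho{NE}\Big)\Big\}\bigg).
\]
In both cases all agents have the same cost, and the implied constant is universal.
\end{enumerate}
\end{Corollary}

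Theorem~\ref{thm:ncvx} and Corollary~\ref{cor:tight} are proved in Appendix~\ref{app:ncvx}.

\section{Proofs of Theorems \ref{thm:unst} to \ref{thm:curve}}\label{sec:proof}

For $0\le q<E$, let $\hat Y^{r,q}$ be the points at which $G^{r,q}$ is evaluated. That is, $\hat Y^{r,0}=Y^r$, and $\hat Y^{r,q}=Y^{r,q}$ for $q\ge1$. Let $\Xi^{r,q}$ be the matrix of gradient errors. Its rows have mean zero given the past, and they are conditionally independent. Hence errors with different indices $(n,r,q)$ are uncorrelated. All second moments are finite, by induction.

Under Assumption~\ref{as:ls}, we work in an eigenbasis of $H$. Let $\mathbf y,\mathbf c,\boldsymbol\xi\in\mathbb R^N$ be the columns of $Y,C,\Xi$ for an eigenvalue $\mu$, and put $t=1-\gamma\mu$. Solving the local recursion in \eqref{corr} gives, for $1\le q\le E$,
\begin{equation}\label{lin}
\begin{aligned}
\mathbf c^r&=W\mathbf c^{r-1}-(I-W)(\mu\mathbf y^r+\boldsymbol\xi^{r,0}),\\
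\mathbf y^{r,q}&=t^{q-1}(W-\gamma\mu I)\mathbf y^r-\frac{1-t^q}{\mu}\mathbf c^r-\gamma\sum_{k<q}t^{q-1-k}\boldsymbol\xi^{r,k}.
\end{aligned}
\end{equation}
So every iterate is a deterministic term plus a linear combination of the errors, with deterministic coefficients.

\subsection{Key Lemmas}

The four lemmas below are proved in Appendix~\ref{app:lem}. Write $s_n^{r,q}=\Ex\|\hat y_n^{r,q}\|^2$ and $m^{r,q}=\Ex\|\bar y^{r,q}\|^2$, so that $m^{r,E}=m^{r+1,0}$. The first lemma shows that growth at any agent is visible in the average.

\begin{Lemma}[Average Iterate]\label{lem:avg}
Under Assumption~\ref{as:ls}, there is $c>0$, independent of $r$, such that $m^{r+1,0}\ge c\sum_ns_n^{r,q}$ for $0\le q<E$. If $H=\mu I$ and $\rho=(d+1)/b$, then
\begin{equation}\label{mean}
m^{r,q+1}=t^2m^{r,q}+\frac{\gamma^2\mu^2\rho}{N^2}\sum_ns_n^{r,q}.
\end{equation}
\end{Lemma}

The second lemma passes from a matrix to its eigenvalues, even if $W$ is not diagonalizable.

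\begin{Lemma}[Eigenvalue Bound]\label{lem:schur}
Let $(p_j)$ be a countable family of real polynomials. If $\sum_jp_j(W)^{\circ2}s\le\Lambda s$ for some vector $s>0$, then $\sum_j\sum_w|p_j(w)|^2\le\Lambda N$.
\end{Lemma}

By \eqref{lin}, the coefficient of $\boldsymbol\xi^{r-j,0}$ in $\mu\mathbf y^r$ is $p_j(W;t)$, where $p_j(\cdot\,;t)$ is a real polynomial. The third lemma shows that no eigenvalue other than $1$, however close to $1$, can make this response small.

\begin{Lemma}[Response to a Tracker Batch]\label{lem:resp}
For $j\ge1$, we have $p_j(1;t)=-(1-t)t^{jE-1}$. If $|t|<1$, $|w|\le1$ and $w\ne1$, then
\[
\sum_{j\ge1}|p_j(w;t)|^2\ge\frac{(1-t^{E-1})^2}{34}.
\]
\end{Lemma}

\begin{Lemma}[Disagreement for Small Steps]\label{lem:small}
Let $H=I$. There are $\eta_0>0$, $\vartheta<1$ and $C_0$, depending only on $W$, with the following property. For $\eta\le\eta_0$ and $1\le q\le E$, we have $(I-J)Y^{r,q}=\sum_{j=0}^r\sum_{k<E}P_j^{q,k}\,\Xi^{r-j,k}$, where
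\[
\big\|P_j^{q,0}-\eta(j+q/E)W^j(I-W)\big\|\le C_0(\eta^2+\gamma)\vartheta^j,\qquad
\|P_j^{q,k}\|\le C_0\gamma\vartheta^j\quad(k\ge1).
\]
\end{Lemma}

\subsection{Proof of Theorem \ref{thm:unst}}

Suppose that $R\ge0$, and fix $\omega\in(0,1)$. Put $e_n^r=\Ex[(y_n^r)^\top Hy_n^r]$ and $s_n=\sum_r\omega^re_n^r$. Since $\Gap_r=\Ex\|H\bar y^r\|^2$, Lemma~\ref{lem:avg} shows that $s_n<\infty$. Also $s_n>0$, because $y^0\ne0$.

Let $t_i=1-\gamma\mu_i$. By \eqref{cov}, coordinate $i$ of $\xi_l^{r,0}$ has variance at least $\mu_ie_l^r/b$. The errors are uncorrelated, so keeping only the tracker errors gives a lower bound:
\[
\mu_i^2\,\Ex(y_{n,i}^r)^2\ge\sum_{j=1}^r\sum_{l=1}^N\big(p_j(W;t_i)\big)_{nl}^2\,\frac{\mu_ie_l^{r-j}}b .
\]
Divide by $\mu_i$, sum over $i$, and sum over $r$ with the weights $\omega^r$. This gives
\[
\sum_{i=1}^d\sum_{j\ge1}\omega^jp_j(W;t_i)^{\circ2}s\le bs.
\]
Apply Lemma~\ref{lem:schur} and let $\omega\uparrow1$ to obtain
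\begin{equation}\label{nec}
\sum_{i=1}^d\sum_w\sum_{j\ge1}|p_j(w;t_i)|^2\le Nb .
\end{equation}
The terms with $w=1$ have a finite sum only if $|t_i|<1$ for every $i$. Lemma~\ref{lem:resp} then applies to the other $N-1$ eigenvalues, and yields
\[
\sum_i(1-t_i^{E-1})^2\le\frac{34Nb}{N-1}\le68b.
\]
Hence \eqref{thr} implies $R<0$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:as}}

Fix $r$. Condition on all samples drawn before $G^r$, on the other agents' tracker batches in $G^r$, and on the $(E-1)b$ samples behind $g_n^{r,1},\dots,g_n^{r,E-1}$. Agent $n$'s tracker batch $a_1,\dots,a_b$ is independent of all these.

Choose a subspace of dimension $k=d-Eb\ge d/2$ that is orthogonal to $y_n^r$ and to those $(E-1)b$ samples. Let $\Pi$ be the orthogonal projection onto it. Then $\Pi g_n^{r,q}=0$ for $1\le q<E$, so \eqref{corr} gives
\[
\Pi y_n^{r+1}=y_0+\gamma'\,\Pi g_n^r,\qquad\gamma'=\gamma\big(E(1-W_{nn})-1\big),
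\]
where $y_0$ is fixed by the conditioning.

The numbers $a_j^\top y_n^r$ are independent of the vectors $\Pi a_j$. Given these numbers, $\Pi g_n^r$ is a centered isotropic Gaussian in the subspace. Its coordinate variance is $\|y_n^r\|^2\chi_b^2/b^2$, where $\chi_b^2$ is a chi-square variable. By Anderson's inequality \cite{And}, shifting a centered Gaussian does not increase the probability of a ball centered at the origin. Hence, conditionally,
\[
\Ex\|y_n^{r+1}\|^{-1/2}\le\|y_n^r\|^{-1/2}\Big(\frac{\gamma'^2k}b\Big)^{-1/4}\,\Ex\Big(\frac{\chi^2_b}b\Big)^{-1/4}\,\Ex\Big(\frac{\chi^2_k}k\Big)^{-1/4}.
\]
By convexity, each of the last two factors is at most $\Ex(\chi_1^2)^{-1/4}=2^{-1/4}\Gamma(\frac14)/\sqrt\pi<\sqrt3$. Moreover $\gamma'^2k/b\ge200$. Therefore $\Ex\|y_n^r\|^{-1/2}\le0.8^r\|y^0\|^{-1/2}$. It follows that $\sum_r1.1^r\|y_n^r\|^{-1/2}$ is finite almost surely, which proves the claim. \hfill$\blacksquare$

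\subsection{Proof of Theorem \ref{thm:curve}}

\noindent$\bullet$ {\bf Weighted second moments.}
Suppose that $\eta\sqrt\rho\to x\in(0,\infty)$, so that $\eta\to0$ and $E\to\infty$. Fix $\nu>0$ and put $\omega=\exp(\nu/\sqrt\rho)$. For a horizon $T\le\infty$, define
\[
S_n^q=\sum_{r<T}\omega^rs_n^{r,q},\qquad M=\sum_{r<T}\omega^rm^{r,0},\qquad S_*=\max_{n,q}S_n^q\ge M .
\]
Set $u_0=1$, and $u_q=q/E$ for $1\le q<E$. We claim that
\begin{align}
S^q&=M\one+x^2K_{u_q}S^0+o(S_*),\label{S}\\
(2x-\nu)M&=\sqrt\rho\,\|y^0\|^2+\frac{x^2}{N\tau}\Big(M+\frac{x^2}N\one^\top\bar KS^0\Big)+o(S_*).\label{M}
\end{align}
The equalities hold if $T=\infty$ and $S_*<\infty$. For finite $T$, both relations hold with ``$\le$''. The $o(\cdot)$ terms are uniform in $q$ and $T$.

To prove \eqref{S}, split $\hat y_n^{r,q}$ into the average and the disagreement, and expand both in the uncorrelated errors. For $q=0$, use $\hat Y^{r,0}=Y^{r-1,E}$. The square of the average contributes $m^{r,q}$. Every error has a coefficient of size at most $\gamma$ in the average. By Lemma~\ref{lem:small}, the square of the disagreement and the cross term together give an error of agent $l$, at lag $j$, the weight
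\[
\eta^2(j+u_q)^2\big(W^j(I-W)\big)_{nl}^2+\mathcal O\big((\eta^3+\eta\gamma)\vartheta^j\big)
\]
if it is a tracker error, and $\mathcal O(\gamma^2\vartheta^j)$ otherwise. Here we take $\vartheta>\lambda_w$. The variance of each error is $\rho$ times the corresponding $s_l$. After summation, the remainders therefore contribute $\mathcal O(\rho\eta^2(\eta+1/E))S_*=o(S_*)$, and the factors $\omega^j\to1$ are handled by dominated convergence.

Next, \eqref{mean} gives
\[
|m^{r,q}-m^{r,0}|\le2\eta\,m^{r,0}+\frac{\gamma^2\rho}{N^2}\sum_{n,k}s_n^{r,k}.
\]
Since $\gamma^2\rho E=\mathcal O(1/E)$, replacing $m^{r,q}$ by $m^{r,0}$ costs another $o(S_*)$. This proves \eqref{S}. For finite $T$, we bound the remainders by their absolute values. Truncating a nonnegative convolution can only decrease it, so we obtain ``$\le$''.

To prove \eqref{M}, iterate \eqref{mean} over one round, multiply by $\omega^{r+1}$ and sum over $r$:
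\[
(1-\omega t^{2E})M=\|y^0\|^2+(1+o(1))\frac{\gamma^2\rho}{N^2}\sum_{q<E}\one^\top S^q ,
\]
again with ``$\le$'' for finite $T$. Multiply by $\sqrt\rho$ and insert \eqref{S}. The claim follows from the limits $\sqrt\rho(1-\omega t^{2E})\to2x-\nu$, $\gamma^2\rho^{3/2}E\to x^2/\tau$ and $E^{-1}\sum_qK_{u_q}\to\bar K$.

\smallskip
\noindent$\bullet$ {\bf Achievability.}
Take $0<\nu<\Psi(\tau)$. Choose $x<\kappa^{-1/2}$ with $2x-x^2A(x)/(N\tau)>\nu$, and let $\gamma=x/(E\sqrt\rho)$. The matrix $(I-x^2K)^{-1}$ is nonnegative, so for finite $T$ relation \eqref{S} gives
\[
S^0\le M(I-x^2K)^{-1}\one+o(S_*).
\]
Since $K_u\le K$ entrywise, \eqref{S} also gives $S_*=\mathcal O(M)$. Then \eqref{M} becomes
\[
\Big(2x-\nu-\frac{x^2A(x)}{N\tau}-o(1)\Big)M\le\sqrt\rho\,\|y^0\|^2 .
\]
For large $\rho$, the sum $M$ is thus bounded uniformly in $T$. Hence $\sqrt\rho\,R\ge\nu$.

\smallskip
\noindent$\bullet$ {\bf Converse.}
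Suppose that, along a subsequence, some stepsizes achieve $\sqrt\rho\,R>\nu>0$. Theorem~\ref{thm:unst} gives $1-t^{E-1}=\mathcal O(\rho^{-1/2})$. The term $w=j=1$ of \eqref{nec} gives $d\gamma^2t^{2E-2}\le Nb$, so $\gamma\to0$. Hence $\eta=\mathcal O(\rho^{-1/2})$, and we may assume that $\eta\sqrt\rho\to x$. The bound $R\le-2E\log t$ shows that $\nu\le2x$, and in particular $x>0$.

Take $T=\infty$. Then $M<\infty$, and $S_*<\infty$ by Lemma~\ref{lem:avg}. Along a further subsequence, $S^0/S_*\to s\ge0$ and $M/S_*\to m\ge0$. By \eqref{S} and \eqref{M},
\begin{equation}\label{limit}
s=m\one+x^2Ks,\qquad(2x-\nu)m\ge\frac{x^2}{N\tau}\Big(m+\frac{x^2}N\one^\top\bar Ks\Big).
\end{equation}
Also $s\ne0$, because \eqref{S} gives $S^q\le S^0+o(S_*)$.

If $m>0$, then $s>0$ and $x^2Ks<s$, so $x^2\kappa<1$. Hence $s=m(I-x^2K)^{-1}\one$, and \eqref{limit} yields $\nu\le2x-x^2A(x)/(N\tau)\le\Psi(\tau)$.

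If $m=0$, then $s$ is a nonnegative eigenvector of $K$. This matrix is irreducible, since $K_{nl}\ge W_{nl}^2$ for $n\ne l$. By the Perron--Frobenius theorem, $s>0$ and $x=\kappa^{-1/2}$. The inequality in \eqref{limit} then forces $\tau=\infty$, and $\nu\le2x=\Psi(\infty)$. \hfill$\blacksquare$

\section{Extension to Learning over Hybrid Data}\label{sec:must}

The MUST algorithm \cite[Algorithm 2]{GC} minimizes $F(x,\theta)=\frac1{NS}\sum_{i=1}^Sf\big(\sum_nB_{n,i}x,\theta\big)$, where agent $n$ knows only the matrices $B_{n,i}$. Our costs do not depend on $\theta$, so we omit it.

Agent $n$ holds a model $x_n$, a gradient tracker $u_n$, and estimates $z_{n,i}$ of the inner sums. Its stochastic gradient is $g_n=B_{n,i}^\top\nabla f(z_{n,i})$ for a uniformly random $i$. Initially, $z_{n,i}=NB_{n,i}x^0$ and $u_n=g_n$. Each round mixes $(x,z,u)$ by $W$ and then repeats the following updates $E$ times:
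\[
x_n^+=x_n-\beta u_n,\qquad z_{n,i}^+=z_{n,i}+NB_{n,i}(x_n^+-x_n),\qquad u_n^+=u_n+g_n^+-g_n .
\]
Let $\mathcal E_T=\frac1{NT}\sum_{r<T}\sum_n\Ex\|\nabla F(x_n^r)\|^2$. According to \cite[Theorem 2]{GC}, the stepsize $\beta=\sqrt{N/(ET)}$ gives $\mathcal E_T=\mathcal O(1/\sqrt{NET})$. Here the unequal weights of the tracker batch and the local batches cause a failure even with bounded variance.

\begin{Theorem}\label{thm:must}
Let $N=E=2$, $W=J$ and $x^0=0$. Consider scalar problems in which $f\ge0$ is a convex quadratic with $f''\le1$ and $|f'(0)|\le1$, $|B_{n,i}|\le1$, the gradient variance is at most $1$, and $F(0)-\inf F\le1$.
\begin{enumerate}
\item[(a)] There is one such problem on which $\mathcal E_T\ge\beta^2T/200$ whenever $144/T\le\beta\le1/10$. In particular, $\mathcal E_T$ does not tend to zero if $\beta$ is a constant multiple of $T^{-1/2}$.
\item[(b)] For $T\ge144^3$ and every $\beta>0$, there is such a problem with $\mathcal E_T\ge T^{-1/3}/200$.
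\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:must}. The step of \cite{GC} that fails is the identity $\bar z_i^r=\sum_nB_{n,i}x_n^r$ in Lemma 7 of that paper. Mixing changes $x_n$, and the update of $z$ does not record this change. Adding $NB_{n,i}(x_n^{r,0}-x_n^r)$ to $z_{n,i}$ after mixing restores the identity. We do not analyze the repaired algorithm.

\section{Examples}\label{sec:ex}

We evaluate the limit in Theorem~\ref{thm:curve} on specific networks.

$\bullet$ {\bf Impact of $E$:} For $W=J$, we have $\kappa=1-1/N$ and $\bar K=K/3$. If $E/E_c\to\ell$, with $E_c$ from \eqref{Ec}, then the fraction of the ceiling $\Psi(\infty)$ that LSGT attains is
\[
\max_{0<v<1}\Big\{v-\frac{v^2}{4\ell}\Big(1+\frac{v^2}{3(1-v^2)}\Big)\Big\}.
\]
This is about $0.55$ at $\ell=1$. No increase of $E$ beyond $E_c$ can therefore double the rate.

$\bullet$ {\bf Impact of the topology:} If $W$ is symmetric and invariant under a transitive group of permutations, then $K$ has constant row sums, and
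\[
\kappa=\frac1N\sum_{w\ne1}\varphi(w),\qquad\varphi(w)=(1-w)^2\sum_{j\ge0}(j+1)^2w^{2j}=\frac{1+w^2}{(1-w)(1+w)^3}.
\]
For the lazy simple random walk, $\kappa$ is of order $N$ on the ring, $\log N$ on the square torus, and $1$ on the hypercube. On rings, the ceiling thus falls like $N^{-1/2}$ as agents are added.

$\bullet$ {\bf The best mixing matrix:} Apply Lemma~\ref{lem:schur} to the Perron vector of $K$, and use $|1-w|\ge1-|w|$. This shows that every $W$ satisfies $\kappa\ge(1-1/N)\min_{[0,1)}\varphi$. The minimum is about $0.702$. It is attained at the real root $w_*\approx0.361$ of $w^3-w^2+3w-1$, and $W=w_*I+(1-w_*)J$ achieves equality. The highest ceiling is therefore obtained by partial averaging, and it is about $19\%$ above that of exact averaging.

\section{Conclusion}\label{sec:con}

Under multiplicative noise of strength $\rho$, the single tracker batch of LSGT limits the total step of a round to order $1/(L\sqrt\rho)$. This happens on every network, already for IID least squares, and the benefit of local steps ends at $E$ of order $\sqrt\rho$. A tracker batch $E$ times larger relaxes the limit to order $1/(L\sqrt{1+\rho/E})$ for fixed connectivity. Our lower bounds assume constant $\gamma$, $E$ and $W$, and they do not cover schedules that vary between rounds. The exact speedup curve for anisotropic data is also left open.

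\appendix

\section{Proofs of Lemmas \ref{lem:avg} to \ref{lem:small}}\label{app:lem}

\noindent{\bf Proof of Lemma \ref{lem:avg}.}
The matrices $\hat Y^{r,q}$ and $Y^{r,q}$ have the same average, and $\one^\top C^r=0$. Hence
\[
\bar y^{r,q+1}=(I-\gamma H)\bar y^{r,q}-\gamma\bar\xi^{r,q}.
\]
The two terms are uncorrelated, and $\Ex\|\bar\xi^{r,q}\|^2=N^{-2}\sum_n\Ex\|\xi_n^{r,q}\|^2$. For $H=\mu I$, this gives \eqref{mean}. In general, \eqref{cov} gives $m^{r,q+1}\ge c_0\sum_ns_n^{r,q}\ge c_0m^{r,q}$ for some $c_0\in(0,1)$. Iterating to the end of the round proves the first claim, with $c=c_0^E$. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Lemma \ref{lem:schur}.}
Let $D=\mathrm{diag}(s)$. Divide the $n$-th inequality by $s_n$ and sum over $n$. This gives $\sum_j\|D^{-1/2}p_j(W)D^{1/2}\|_F^2\le\Lambda N$. The $j$-th matrix has eigenvalues $p_j(w)$. By Schur triangularization \cite{HJ}, the squared Frobenius norm of a matrix is at least the sum of the squared moduli of its eigenvalues. \hfill$\blacksquare$

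\medskip
\noindent{\bf Proof of Lemma \ref{lem:resp}.}
Put $a=t^{E-1}$. By \eqref{lin}, $p_j(w;t)$ is the response $u^j$ of the system
\[
c^r=wc^{r-1}-(1-w)(u^r+\xi^r),\qquad u^{r+1}=awu^r-(1-at)c^r-a(1-t)(u^r+\xi^r)
\]
to a unit impulse $\xi^0=1$, starting from $u^0=c^{-1}=0$. For $w=1$, we have $c^r=0$, which gives the first claim.

In general, $\sum_jp_jz^{-j}=\pi(z)/\chi(z)$, where
\[
\pi(z)=(1-at)(1-w)z-a(1-t)(z-w),\qquad\chi(z)=(z-aw)(z-w)-\pi(z).
\]
We may assume that $\sum_j|p_j|^2<\infty$. By Parseval's identity, this sum is then the mean of $|\pi/\chi|^2$ over the unit circle. Direct calculation gives
\[
\pi(1)=(1-a)(1-w),\qquad\chi(z)=a(1-w)^2+(z-1)\big(z+a-a(1+t)w\big).
\]
With $\delta=|1-w|\in(0,2]$, it follows that $|\chi(e^{\mathrm i\phi})|\le\delta^2+4|\phi|$.

Since $\pi(\cdot)$ is affine, $e^{-\mathrm i\phi/2}\pi(e^{\mathrm i\phi})$ equals $\pi(1)\cos(\phi/2)$ plus a multiple of $\sin(\phi/2)$. Hence, for $0\le\phi\le1$,
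\[
|\pi(e^{\mathrm i\phi})|^2+|\pi(e^{-\mathrm i\phi})|^2\ge2|\pi(1)|^2\cos^2(\phi/2)\ge\tfrac32(1-a)^2\delta^2 .
\]
The integral of $|\pi/\chi|^2$ over the arc $|\phi|\le\delta^2/4$ is therefore at least
\[
\frac32(1-a)^2\delta^2\int_0^{\delta^2/4}\frac{d\phi}{(\delta^2+4\phi)^2}=\frac3{16}(1-a)^2 .
\]
Dividing by the length of the circle, which is less than $6.3$, completes the proof. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Lemma \ref{lem:small}.}
Put $D^r=(I-J)Y^r$ and $\tilde C^r=\eta C^r$. By \eqref{lin},
\begin{align*}
\tilde C^r&=W\tilde C^{r-1}-\eta(I-W)(D^r+\Xi^{r,0}),\\
(I-J)Y^{r,q}&=t^{q-1}(W-\gamma I)D^r-\frac{1-t^q}\eta\tilde C^r-\gamma(I-J)\sum_{k<q}t^{q-1-k}\Xi^{r,k}.
\end{align*}
Uniformly in $q$ and $E$, we have $t^{q-1}=1+\mathcal O(\eta)$ and $(1-t^q)/\eta=q/E+\mathcal O(\eta)$.

The state $(D^r,\tilde C^{r-1})$ starts at zero, and its columns stay orthogonal to $\one$. Its transition matrix is $\big[\begin{smallmatrix}W&-W\\0&W\end{smallmatrix}\big]+\mathcal O(\eta)$. On this subspace, the first matrix has spectral radius at most $\lambda_w$, so it is a strict contraction in a suitable norm. For small $\eta$ and some $\vartheta\in(\lambda_w,1)$, the $j$-th powers of the two matrices are therefore $\mathcal O(\vartheta^j)$, and they differ by $\mathcal O(\eta\vartheta^j)$.

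The inputs that carry a factor $\gamma$ thus have responses $\mathcal O(\gamma\vartheta^j)$. The response to the remaining input $-\eta(I-W)\Xi^{r,0}$ may be computed in the unperturbed system, with error $\mathcal O(\eta^2\vartheta^j)$. In that system, after $j$ rounds, $\tilde C$ has coefficient $-\eta W^j(I-W)$ and $WD$ has coefficient $\eta jW^j(I-W)$. So $WD-(q/E)\tilde C$ has the stated coefficient. \hfill$\blacksquare$

\section{Proofs of Theorem \ref{thm:ncvx} and Corollary \ref{cor:tight}}\label{app:ncvx}

\noindent{\bf Proof of Theorem \ref{thm:ncvx}.}
For a sequence of random matrices, put $\sn X^2=\frac1N\sum_{r<T}\Ex\|X^r\|_F^2$. A vector $y$ is identified with $\one y^\top$. Let $\delta=1-\lambda_w$, and define
\[
g=\sn{\nabla F(\bar y)},\quad u=L\max_{q<E}\sn{\hat Y^{\cdot,q}-\bar y},\quad s^2=\frac{T\sigma^2+2\rho(g^2+u^2)}B,\quad\Lambda=\zeta+g+u+s .
\]
Assumption~\ref{as:gen} gives $\sn{\Xi^{\cdot,0}}\le s$ and $\sn{\Xi^{\cdot,q}}^2\le Bs^2\le Es^2$. We can write
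\begin{equation}\label{Q}
Y^{r,q}=WY^r-\gamma qWV^r-\eta Q^{r,q},\qquad Q^{r,q}=\frac1E\sum_{k<q}(G^{r,k}-G^r).
\end{equation}
Smoothness and the orthogonality of the errors give $\sn{Q^{\cdot,q}}\le2u+2s$.

The average satisfies $\bar y^{r+1}-\bar y^r=-\eta(h^r+e^r)$. Here $h^r$ is the mean of the $NE$ exact gradients $\nabla f_n(\hat y_n^{r,q})$, and $e^r$ is the mean of their errors. We have $\sn{h-\nabla F(\bar y)}\le u$ and $\sn e^2\le Bs^2/(NE)\le s^2$.

\smallskip
\noindent$\bullet$ {\bf Consensus error.}
The tracker obeys $V^r=WV^{r-1}+G^r-G^{r-1}$, with $V^{-1}=G^{-1}=0$. The sequence $G^r$ differs by at most $u+s$ from the sequence of matrices with rows $\nabla f_n(\bar y^r)$. After projection by $I-J$, the input of this recursion thus has norm at most
\[
\zeta+\eta L(g+u+s)+2(u+s)\le3\Lambda.
\]
Summing a geometric series gives $\sn{(I-J)V}\le3\Lambda/\delta$. Since $\bar v^r=\bar g^r$, we obtain $\sn V\le4\Lambda/\delta$.

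The last two terms of $Y^{r,q}$ in \eqref{Q} therefore have total norm at most $6\eta\Lambda/\delta$. Taking $q=E$ gives $\sn{(I-J)Y}\le6\eta\Lambda/\delta^2$, and a general $q$ then gives $u\le12\eta L\Lambda/\delta^2$. Now
\[
\Lambda^2\le4(\zeta^2+T\sigma^2/B)+8(1+\rho/B)(g^2+u^2).
\]
By the first condition in \eqref{step}, it follows that
\begin{equation}\label{u}
u^2\le\frac{g^2}7+\frac{660\,\eta^2L^2}{\delta^4}\Big(\zeta^2+\frac{T\sigma^2}B\Big).
\end{equation}

\noindent$\bullet$ {\bf Descent.}
All errors in $e^r$ are drawn after $Y^r$ is determined, so $\Ex\langle\nabla F(\bar y^r),e^r\rangle=0$. Smoothness and $\eta L\le\frac12$ then give
\[
\Ex F(\bar y^{r+1})\le\Ex F(\bar y^r)-\frac\eta2\Ex\|\nabla F(\bar y^r)\|^2+\frac\eta2\Ex\|h^r-\nabla F(\bar y^r)\|^2+L\eta^2\Ex\|e^r\|^2 .
\]
Sum over $r$ and use the second condition in \eqref{step}:
\[
g^2\le\frac{2\Delta}\eta+u^2+\frac{2\gamma LT\sigma^2}N+\frac{g^2+u^2}4 .
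\]
Together with \eqref{u} and $\sum_{r<T}\Gap_r\le(g+u)^2$, this proves the theorem. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Corollary \ref{cor:tight}.}
Part (a) follows by substitution.

For (b), take Gaussian least squares with $b=1$, $d=\lfloor\rho\rfloor-1$, $H=\min\{L,1/\gamma\}I$ and $0<F(y^0)\le\Delta$. Suppose that LSGT does not diverge on it. Theorem~\ref{thm:unst} rules out $\gamma L\ge1$, and it gives $1-(1-\gamma L)^{E-1}\le\sqrt{68/d}\le\frac12$. Hence $\eta L\le4\sqrt{68/d}$. By \eqref{mean} and $\sum_ns_n^{r,q}\ge Nm^{r,q}$, we also need $(1-\gamma L)^2+\gamma^2L^2(d+1)/N\le1$. Hence $\gamma L\le2N/(d+1)$. Together, these bounds give
\[
\frac1{\eta L}=\Omega\Big(\sqrt\rho+\frac\rho{NE}\Big).
\]
Now give every agent exact gradients of $\frac\mu2y^2$, with $\mu=\min\{L,1/(2\eta T)\}$ and $y^0=\sqrt{2\Delta/\mu}$. On this problem LSGT is gradient descent, and $(1-\gamma\mu)^{ET}\ge\frac12$. So $\Gap_r\ge\mu\Delta/2$ for all $r\le T$. \hfill$\blacksquare$

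\section{Proof of Theorem \ref{thm:must}}\label{app:must}

\noindent$\bullet$ {\bf Proof of (a).}
Let $S=2$, $B_{1,i}=(-1)^i$, $B_{2,i}=0$ and $f(z)=\frac12(z+1)^2$. Then $F(x)=(x^2+1)/4$. By linearity, $z_{n,i}=(-1)^iz_n$ at all times. Agent 1's stochastic gradient is $z_1+\xi$, with a fresh uniform sign $\xi$, and agent 2's is zero.

After mixing, the agents share values $x$ and $z$. Both trackers equal $g/2$, where $g$ is agent 1's last gradient. Let $g'$ and $g^+$ be its next two gradients. The two local steps move $x_1$ by $-\beta g'$ and $x_2$ by $-\beta g$. Hence, after the next mixing,
\begin{equation}\label{must}
g'=z-\beta g+\xi',\qquad g^+=z-2\beta g'+\xi^+,\qquad z^+=z-\beta g',\qquad x^+=x-\tfrac\beta2(g+g').
\end{equation}
Initially $x=z=0$ and $|g|=1$. For $\beta\le1/10$, induction gives $|z|\le2$ and $|g|\le4$. Since $z^+=(1-\beta)z+\beta^2g-\beta\xi'$, convexity gives
\[
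\Ex(z^+)^2\le(1-\beta)\Ex z^2+16\beta^3+\beta^2.
\]
So $\Ex z^2\le3\beta$ in every round.

Now define
\[
U=x-\frac{2-3\beta}{2-2\beta}\,z-\frac\beta{2-2\beta}\,g .
\]
Substituting \eqref{must} shows that $U^+-U=\frac\beta{2-2\beta}(\xi'-\xi^+)$. Thus $U$ is a random walk, and $\Ex(U^r)^2\ge\beta^2r/2$. For $r\ge T/2$ and $\beta T\ge144$, the triangle inequality gives
\[
\big(\Ex(x^r)^2\big)^{1/2}\ge\frac{\beta\sqrt T}2-\sqrt{3\beta}-4\beta\ge\frac{\beta\sqrt T}2-3\sqrt\beta\ge\frac{\beta\sqrt T}4 .
\]
Here $x^r$ is the average of $x_1^r$ and $x_2^r$, and $\nabla F(x)=x/2$. At least a third of the rounds have $r\ge T/2$. Hence $\mathcal E_T\ge\beta^2T/192$.

\smallskip
\noindent$\bullet$ {\bf Proof of (b).}
Suppose first that $\beta\ge T^{-2/3}$. Replace $f$ by $(hz+1)^2/(2h)$, with $h=T^{-2/3}/\beta\le1$. The variables $hx$ and $hz$ obey \eqref{must} with stepsize $\beta h=T^{-2/3}$, and $\nabla F(x)=hx/2$. Part (a) then gives the claim.

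Suppose next that $\beta<T^{-2/3}$. Take $S=1$, $B_{1,1}=1$, $B_{2,1}=0$ and $f(z)=(hz+\sqrt h)^2/(2h)$, with $h=T^{-1/3}/16$. Then $F(0)-\inf F=\frac14$. The variables $hx+\sqrt h$ and $hz+\sqrt h$ obey \eqref{must} without noise, with stepsize $\beta h\le1/(16T)$. They start at $\sqrt h$, as does $g$. The same induction gives $|g|,|g'|\le4\sqrt h$, so $hx+\sqrt h\ge\frac34\sqrt h$ for $T$ rounds. Since $\nabla F(x)=(hx+\sqrt h)/2$, we conclude that $\mathcal E_T\ge h/8=T^{-1/3}/128$. \hfill$\blacksquare$

\end{document}
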